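# Domain Adaptation with a Transformed $f$-Divergence: A Two-Step Proof of the Target-Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Cheng et al. (2026), a target-risk bound for unsupervised domain adaptation (UDA). Its published proof uses three triangle-inequality estimates and a change-of-measure argument. We prove it by (i) applying the triangle inequality once, on the target domain, and (ii) evaluating the two suprema in the bound at the same hypothesis, where their Fenchel-conjugate terms cancel. The proof uses no auxiliary lemma, no property of the conjugate, and no monotonicity of the transform. It also gives more: the sum of the target and source risks in the residual can be replaced by their difference. The same two steps yield the finite-sample bound without any source complexity term.

## 1. Introduction

In UDA, a learner sees labeled data from a *source* domain and must predict on a *target* domain whose labels are hidden. The classical guarantees bound the target risk by a source term, a discrepancy between the domains, and the joint risk of an ideal hypothesis (Ben-David et al., 2010; Zhang et al., 2019).

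Acuna et al. (2021) built such a discrepancy from the variational form of an $f$-divergence. Wang and Mao (2024) refined it with an affine transformation and a change-of-measure inequality. Cheng et al. (2026) allow any non-decreasing Lipschitz transform $\tau$. Their main result is a population bound (their Theorem 3.2), from which their finite-sample guarantees are derived.

Their proof first compares the target risk of a hypothesis with its source risk, and later converts that source risk into the source term of the theorem. We show that this detour can be skipped. The source term and the discrepancy contain the same conjugate expectation with opposite signs, so adding them already controls the target disagreement between any competitor and the given hypothesis. One triangle inequality finishes the proof.

**Contributions.** (i) We give a self-contained two-step proof of the population bound, under weaker assumptions and with a sharper residual (Theorem 3.1). (ii) We show that its finite-sample version needs concentration on the target sample only (Theorem 3.4).

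## 2. The $f$-Divergence Discrepancy and the Transformed Risks

In this section, we fix the setting and define the quantities in the bound.

Let $\mathbb P_s,\mathbb P_t$ be distributions on $\mathcal X$, with expectations $\mathbb E_s,\mathbb E_t$ and labeling functions $f_s,f_t:\mathcal X\to\mathcal Y$. Let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ is symmetric and obeys the triangle inequality. We write $\ell(h,h')$ for the function $x\mapsto\ell(h(x),h'(x))$.

Given an $L_1$-Lipschitz transform $\tau:\mathbb R\to\mathbb R$, the ordinary risks and the transformed target risk are

$$
R_s(h)=\mathbb E_s[\ell(h,f_s)],\qquad R_t(h)=\mathbb E_t[\ell(h,f_t)],\qquad R_t^\tau(h)=\mathbb E_t[\tau\circ\ell(h,f_t)].
$$

Let $f^*$ be the Fenchel conjugate of a convex generator $f$ with $f(1)=0$. Cheng et al. (2026) define the discrepancy and the transformed source risk by

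$$
\mathcal D(h)=\sup_{h'\in\mathcal H}\Big\{\mathbb E_t[\tau\circ\ell(h,h')]-\mathbb E_s[f^*\circ\tau\circ\ell(h,h')]\Big\},\tag{1}
$$

$$
\tilde R(h)=\sup_{h'\in\mathcal H}\Big\{\mathbb E_s[f^*\circ\tau\circ\ell(h,h')]+L_1R_s(h')\Big\}.\tag{2}
$$

Infinite values are allowed, with $0\cdot\infty=0$. As the original statement also requires, functions are measurable and the expressions in the bounds are well defined, meaning that $\infty-\infty$ does not occur. Appendix A matches our notation to theirs.

## 3. Unsupervised Domain Adaptation Bounds by Cancellation

We state the population bound first and then its finite-sample version. Complete proofs are in Appendix D.

### 3.1. Population Risk Bound

**Theorem 3.1.** *Let $\tau$ be $L_1$-Lipschitz. For all $h,h'\in\mathcal H$ with $L_1(R_s(h')+R_t(h'))<\infty$,*

$$
R_t^\tau(h)\le\tilde R(h)+\mathcal D(h)+L_1\big(R_t(h')-R_s(h')\big).\tag{3}
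$$

*Consequently, if $h^*$ minimizes $R_s+R_t$ over $\mathcal H$, then for all $h\in\mathcal H$,*

$$
R_t^\tau(h)\le\tilde R(h)+\mathcal D(h)+L_1\big(R_t(h^*)+R_s(h^*)\big).\tag{4}
$$

*Remark* 3.2 (Interpretation of Theorem 3.1). Inequality (4) is Theorem 3.2 of Cheng et al. (2026), without their assumption that $\tau$ is non-decreasing. Their left-hand side is also the transformed risk, by the convention stated just before their theorem.

The whole argument fits in one display. With $A=\mathbb E_t[\tau\circ\ell(h,h')]$ and $B=\mathbb E_s[f^*\circ\tau\circ\ell(h,h')]$,

$$
R_t^\tau(h)\le A+L_1R_t(h')=\underbrace{B+L_1R_s(h')}_{\le\,\tilde R(h)}+\underbrace{A-B}_{\le\,\mathcal D(h)}+L_1\big(R_t(h')-R_s(h')\big).
$$

*Remark* 3.3 (Sharpness). At $h'=h^*$, the residual in (3) is smaller than that in (4) by $2L_1R_s(h^*)$. Equality can hold in (3). Take $\mathcal H=\{h\}$ with finite risks, a loss with $\ell(y,y)=0$, and $\tau(u)=L_1u+b$ with $f^*(b)<\infty$. Then $\tilde R(h)=f^*(b)+L_1R_s(h)$ and $\mathcal D(h)=b-f^*(b)$, so both sides of (3) equal $b+L_1R_t(h)$.

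### 3.2. Finite-Sample Generalization Bound

Let $S$ be a labeled source sample, and let $T=(x_1,\dots,x_{n_t})$ be drawn i.i.d. from $\mathbb P_t$. Write $R_S$, $\tilde R_S$ and $\mathcal D_{S,T}$ for $R_s$, $\tilde R$ and $\mathcal D$ computed under the empirical measures. The empirical Rademacher complexity of a class $\mathcal G$ is

$$
\widehat{\mathcal R}(\mathcal G,T)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1{n_t}\sum_{j=1}^{n_t}\sigma_jg(x_j),
$$

where the $\sigma_j$ are independent uniform signs.

**Theorem 3.4.** *Let $\tau$ and $h'$ be as in Theorem 3.1, both fixed before sampling, and put $\mathcal G_{h'}=\{\ell(h,h'):h\in\mathcal H\}$. Suppose the functions in $\tau\circ\mathcal G_{h'}$ take values in a common interval of length $M>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $T$, every $S$ and every $h\in\mathcal H$ satisfy*

$$
\begin{aligned}
R_t^\tau(h)\le{}&\tilde R_S(h)+\mathcal D_{S,T}(h)+L_1\big(R_t(h')-R_S(h')\big)\\
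&+2L_1\widehat{\mathcal R}(\mathcal G_{h'},T)+3M\sqrt{\frac{\ln(2/\delta)}{2n_t}}.
\end{aligned}\tag{5}
$$

*Remark* 3.5. Taking $h'=h^*$ recovers Theorem 3.6 of Cheng et al. (2026) with an explicit remainder. Indeed, $\mathcal G_{h^*}$ is contained in their loss class $\mathcal L_{\mathcal H}$, and $-R_S(h^*)\le R_s(h^*)$. Their bound also contains the nonnegative term $2L_1(1+2L_2)\widehat{\mathcal R}(\mathcal L_{\mathcal H},S)$ and a source confidence term. Both can be dropped, together with the assumption that $f^*$ is $L_2$-Lipschitz.

## 4. Other Related Work

**Triangle-Inequality Bounds.** Inserting a reference hypothesis by the triangle inequality, and adding and subtracting a source expectation to produce a discrepancy, are standard devices (Mansour et al., 2009; Ben-David et al., 2010). Zhang et al. (2019) use a discrepancy with a single supremum, as in (1). Our contribution is the observation that, with the source term (2), these devices complete the proof before any source-side estimate is made.

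Two other features of our bounds have precedents. Germain et al. (2015) obtain a PAC-Bayesian bound whose residual is an absolute difference of target and source joint errors. Lee et al. (2019) derive bounds for a different discrepancy using triangle inequalities and concentration on the target domain alone.

**Divergence-Guided Bounds.** The discrepancy (1) descends from the variational representation of Nguyen et al. (2010) and its transformed version due to Birrell et al. (2022). The only earlier proof of (4) known to us is that of Cheng et al. (2026, Appendix E.1). Its change-of-measure step parallels Wang and Mao (2024, Section 4). Appendix B compares it with ours.

## 5. Conclusion

We derived the transformed $f$-divergence risk bound from one triangle inequality and one cancellation. The argument removes the monotonicity assumption, sharpens the residual, and eliminates the source complexity term from the finite-sample bound.

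**Limitations.** The proof depends on the supremum in (2). It does not simplify bounds whose source term is the ordinary risk $R_s(h)$. That supremum can also be large, as Zhang and Harada (2019) and Lee et al. (2019) observe for related suprema. For example, take labels $\pm1$, the 0–1 loss, and a non-decreasing $\tau$, and suppose $-h\in\mathcal H$. Inequality (7) below, at $h'=-h$, gives $\tilde R(h)+\mathcal D(h)\ge\tau(1)$. In that case (4) is no better than the trivial bound $R_t^\tau(h)\le\tau(1)$.

## A. Summary of Notations

| Here | Cheng et al. (2026), Theorem 3.2 | Meaning |
|---|---|---|
| $R_t^\tau(h)$ | $R^\ell_{\mathbb P_t}(h)$ | Transformed target risk |
| $\tilde R(h)$ | $\tilde R^\ell_{\mathbb P_s}(h)$ | Transformed source risk |
| $\mathcal D(h)$ | $\mathcal D^{h,\mathcal H}_{f,\tau}\{\mathbb P_t\Vert\mathbb P_s\}$ | Domain discrepancy |
| $R_s(h^*)+R_t(h^*)$ | $R^\ell(h^*)$ | Untransformed ideal joint risk |

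## B. Comparison with the Earlier Proof

Equation numbers in the middle column refer to Cheng et al. (2026).

| Ingredient | Earlier proof | This proof |
|---|---|---|
| Triangle and Lipschitz estimates | Three: (14), (15), (19) | One |
| Conjugate of the shifted generator $f(\cdot+1)$ | (16) | Not used |
| Auxiliary supremum $K_s^\ell$ and change of measure | (17), (18) | Not used |
| Monotonicity of $\tau$ | (14) | Not used |

Their two source-side estimates form a round trip. The first passes from $\ell(h,h^*)$ to $\ell(h,f_s)$, and the second passes from $\ell(h,f_s)$ back to $\ell(h,h')$. At $h'=h^*$ each costs $L_1R_s(h^*)$, which accounts for the gap in Remark 3.3.

The classical argument of Ben-David et al. (2010), which proves a different bound, uses one triangle inequality on each domain. Here only the one on the target domain remains.

## C. Technical Lemmas

These two textbook results are used only for Theorem 3.4.

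**Lemma C.1** (Theorem 3.3 in Mohri et al. (2018), rescaled). *Let $\mathcal G$ be a class of functions with values in a common interval of length $M>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $T$, every $g\in\mathcal G$ satisfies*

$$
\mathbb E_t[g]\le\frac1{n_t}\sum_{j=1}^{n_t}g(x_j)+2\widehat{\mathcal R}(\mathcal G,T)+3M\sqrt{\frac{\ln(2/\delta)}{2n_t}}.
$$

**Lemma C.2** (Contraction, Lemma 26.9 in Shalev-Shwartz and Ben-David (2014)). *If $\tau$ is $L_1$-Lipschitz, then $\widehat{\mathcal R}(\tau\circ\mathcal G,T)\le L_1\widehat{\mathcal R}(\mathcal G,T)$ for every class $\mathcal G$ of real-valued functions.*

## D. Proofs

### D.1. Proof of Theorem 3.1

*Proof.* Put $A=\mathbb E_t[\tau\circ\ell(h,h')]$ and $B=\mathbb E_s[f^*\circ\tau\circ\ell(h,h')]$.

Symmetry and the triangle inequality give $|\ell(h,f_t)-\ell(h,h')|\le\ell(h',f_t)$ pointwise. Since $\tau$ is $L_1$-Lipschitz, $\tau\circ\ell(h,f_t)\le\tau\circ\ell(h,h')+L_1\ell(h',f_t)$. Integrating under $\mathbb P_t$ gives

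$$
R_t^\tau(h)\le A+L_1R_t(h').\tag{6}
$$

Evaluating the suprema (1) and (2) at $h'$ gives

$$
\tilde R(h)+\mathcal D(h)\ge\big(B+L_1R_s(h')\big)+(A-B)=A+L_1R_s(h').\tag{7}
$$

Substituting this bound on $A$ into (6) proves (3). Taking $h'=h^*$ and using $R_s(h^*)\ge0$ proves (4).

Infinite values cause no difficulty. If $\tilde R(h)+\mathcal D(h)=+\infty$, the resulting bound in (7) is trivial. Otherwise $\tilde R(h)<+\infty$ excludes $B=+\infty$ and $\mathcal D(h)<+\infty$ excludes $B=-\infty$, so $B$ may be cancelled. Likewise, (4) is trivial if its residual is infinite. $\square$

### D.2. Proof of Theorem 3.4

*Proof.* Let $A(h)=\mathbb E_t[\tau\circ\ell(h,h')]$, and let $A_T(h)$ be the corresponding average over $T$. Apply Lemma C.1 to $\tau\circ\mathcal G_{h'}$, and then Lemma C.2. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
A(h)\le A_T(h)+2L_1\widehat{\mathcal R}(\mathcal G_{h'},T)+3M\sqrt{\frac{\ln(2/\delta)}{2n_t}}.
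$$

Inequality (7) holds for any pair of distributions. For the empirical measures of $S$ and $T$ it reads

$$
A_T(h)\le\tilde R_S(h)+\mathcal D_{S,T}(h)-L_1R_S(h').
$$

Substituting these two bounds into (6) proves (5). $\square$
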